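# Lattice points in the standard imset polytope: a proof by deleting a node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard imsets are integer vectors that encode Bayesian network structures. Studený and Vomlel proved that, for any finite set of variables, the convex hull of these vectors contains no other lattice point. Their proof, and the shorter one by Hemmecke, Lindner and Studený, carry the polytope into a zero-one cube and return by Möbius inversion. We give a short induction that needs no change of coordinates. It uses two facts read off from the definition: erasing a variable turns a standard imset into a standard imset, and the component indexed by the set of all variables is 0 or 1. The same induction shows that every standard imset is a vertex of the polytope.

*Keywords:* Bayesian network structure; standard imset; polytope; lattice point; induced subgraph

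## 1. Motivation

In the algebraic approach to learning Bayesian networks [4], an acyclic directed graph $G$ is encoded by an integer vector $u_G$, its *standard imset*. The usual quality criteria are affine functions of this vector. Learning thus becomes linear optimization over the convex hull $\mathsf P$ of the standard imsets.

Studený, Vomlel and Hemmecke [8, Theorem 4] showed that the standard imsets are the vertices of $\mathsf P$. Hemmecke conjectured that they are also its only lattice points, and Studený and Vomlel confirmed this in [7, Theorem 1]. The simplest earlier proof known to us is that of Hemmecke, Lindner and Studený [2, Theorem 3.2 and Corollary 3.3]. It builds a second encoding of the graph, the *characteristic imset* (see also [3,5]), shows that all its components are 0 or 1, and transfers the conclusion back to $\mathsf P$.

This paper proves the theorem without a second encoding. The idea is to compare a lattice point $u$ with one of the standard imsets of which it is an average. By induction on the number of variables, all components of their difference agree up to sign. It is therefore enough to inspect a single component.

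Section 2 gives the definitions. Section 3 contains the proof, which relies on no cited result, followed by a comparison with the earlier proofs.

## 2. Basic concepts

### 2.1. Standard imsets and their polytope

Let $N$ be a non-empty finite set of *variables* and $\mathcal P(N)$ its power set. We work in the space $\mathbb R^{\mathcal P(N)}$, whose standard basis is denoted by $\delta_A$, $A\subseteq N$. The elements of $\mathbb Z^{\mathcal P(N)}$ are called *lattice points*, or *imsets*.

Write $\mathsf{DAGS}(N)$ for the set of acyclic directed graphs with node set $N$. For such a graph $G$, let $\mathrm{pa}_G(i)\subseteq N\setminus\{i\}$ be the set of *parents* of $i$, that is, of nodes $k$ with $k\to i$. The *standard imset* of $G$ is

$$
u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{\mathrm{pa}_G(i)}-\delta_{\{i\}\cup \mathrm{pa}_G(i)}\bigr). \tag{1}
$$

Put $\mathsf S=\{u_G;\ G\in\mathsf{DAGS}(N)\}$. The *standard imset polytope* $\mathsf P$ is the convex hull of $\mathsf S$. A *vertex* of $\mathsf P$ is a point of $\mathsf P$ that is not a convex combination of other points of $\mathsf P$.

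### 2.2. Erasing a variable

Let $|N|\geqslant 2$ and $j\in N$. Deleting the node $j$ and its arrows from $G\in\mathsf{DAGS}(N)$ leaves a graph $G-j\in\mathsf{DAGS}(N\setminus\{j\})$.

For vectors, let $E_j:\mathbb R^{\mathcal P(N)}\to\mathbb R^{\mathcal P(N\setminus\{j\})}$ be the linear map that erases $j$ from every set, $E_j\delta_A=\delta_{A\setminus\{j\}}$. In components,

$$
(E_jw)(T)=w(T)+w(T\cup\{j\})\qquad\text{for } T\subseteq N\setminus\{j\}. \tag{2}
$$

In particular, $E_j$ takes lattice points to lattice points.

## 3. Lattice points in the polytope

### 3.1. The proof

**Lemma 1** (*two observations*). *Let $G\in\mathsf{DAGS}(N)$. Then*

(i) *$u_G(N)\in\{0,1\}$;*

(ii) *$E_ju_G=u_{G-j}$ for every $j\in N$, provided $|N|\geqslant2$.*

**Proof.** (i) By (1), $u_G(N)$ is 1 minus the number of nodes $i$ with $\mathrm{pa}_G(i)=N\setminus\{i\}$. There is at most one such node, since two would be parents of each other.

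(ii) Erase $j$ from every set in (1). The two terms for $i=j$ cancel. What remains is formula (1) for $G-j$, because $\mathrm{pa}_{G-j}(i)=\mathrm{pa}_G(i)\setminus\{j\}$ for $i\neq j$. □

**Theorem 1.** *For every non-empty finite $N$, each lattice point of $\mathsf P$ is a standard imset. More precisely, suppose that*

$$
u=\sum_{t=1}^m\alpha_t\,u_{G_t},\qquad\text{where } G_t\in\mathsf{DAGS}(N),\quad \alpha_t>0,\quad \sum_{t=1}^m\alpha_t=1,
$$

*is a lattice point. Then $u=u_{G_1}=\dots=u_{G_m}$.*

**Proof.** Every point of $\mathsf P$ has the displayed form, so it suffices to prove the second statement. We use induction on $|N|$. For $|N|=1$ there is only one graph and nothing to prove. Let $|N|\geqslant2$, let $G$ be any of the graphs $G_t$, and put $w=u-u_G$.

For each $j\in N$, Lemma 1(ii) shows that the lattice point $E_ju$ equals $\sum_t\alpha_t\,u_{G_t-j}$. The induction hypothesis gives $E_ju=u_{G-j}=E_ju_G$. By (2), this says that

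$$
w(T)=-w(T\cup\{j\})\qquad\text{whenever } j\notin T.
$$

Adding the missing variables one at a time, we get $w(T)=\pm w(N)$ for every $T\subseteq N$.

By Lemma 1(i), $u(N)$ is an average, with positive weights, of the numbers $u_{G_t}(N)\in\{0,1\}$. Such an average is an integer only if these numbers are all equal. Hence $w(N)=0$, and so $w=0$. □

The vertex theorem of [8] follows at once.

**Corollary 1.** *The set of vertices of $\mathsf P$ is $\mathsf S$.*

**Proof.** Every vertex belongs to $\mathsf S$, since $\mathsf P$ is the convex hull of $\mathsf S$. Suppose that some $u\in\mathsf S$ is a convex combination of other points of $\mathsf P$. Expanding those points, we express the lattice point $u$ as an average, with positive weights, of standard imsets not all equal to $u$. This contradicts Theorem 1. □

### 3.2. A small example

Lemma 1(ii) holds for every node $j$, including nodes with children. For the graph $G$ given by $a\to b\to c$, formula (1) yields

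$$
u_G=\delta_{\{a,b,c\}}-\delta_{\{a,b\}}-\delta_{\{b,c\}}+\delta_{\{b\}}.
$$

Erasing $c$ gives $0$, the standard imset of $a\to b$. Erasing $b$ gives

$$
\delta_{\{a,c\}}-\delta_{\{a\}}-\delta_{\{c\}}+\delta_\emptyset,
$$

the standard imset of the graph on $\{a,c\}$ without arrows. Erasing a variable thus differs from marginalizing the statistical model, which would in general leave $a$ and $c$ dependent.

### 3.3. Remarks on the earlier proofs

Both earlier proofs mentioned in Section 1 use the transformation

$$
(Lu)(T)=\sum_{A:\ T\subseteq A\subseteq N}u(A),\qquad |T|\geqslant2,
$$

and have the same outline.

1. The components with $|T|\leqslant1$ are eliminated by linear equations valid on $\mathsf P$.
2. The map $L$ is inverted by the Möbius formula.
3. It is shown that $(Lu_G)(T)\in\{0,1\}$ for every $T$.
4. The lattice points of the zero-one polytope $L(\mathsf P)$ are its vertices, and this conclusion is carried back to $\mathsf P$.

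In [7], step 3 is deduced from two families of linear inequalities, one of which depends on the reconstruction algorithm of [6]. In [2], it is done by a direct count. The value $c_G(T)=1-(Lu_G)(T)$ of the characteristic imset is shown to be the number of $i\in T$ with $T\setminus\{i\}\subseteq\mathrm{pa}_G(i)$, and this number is at most one.

The proof in Section 3.1 uses no linear constraints on $\mathsf P$, no sums over all supersets and no inversion formula. Steps 3 and 4 shrink to a statement about the single number $u_G(N)$. In exchange it needs the cancellation in Lemma 1(ii) and the induction. One can shorten the proof in [2] by keeping all components and deriving the injectivity of $L$ from triangularity. Even that version has to introduce $L$, prove it injective and evaluate it on $u_G$ at every set.

The ingredients of our proof have clear antecedents. Lemma 1(i), including its reason, is the case $T=N$ of [2, Theorem 3.2], the one case in which $L$ does nothing. Summing out a variable, as in (2), is a familiar operation; as we recall, it appears among the operations with imsets in [4]. In characteristic coordinates, Lemma 1(ii) becomes the known fact that restricting $c_G$ gives the characteristic imset of an induced subgraph; see, for instance, [1, proof of Lemma 4.4]. Indeed, erasing all variables outside $T$ and reading the top component produces $(Lu)(T)$, so the two approaches reflect the same structure. Our contribution is the induction, which shows that this structure need not be computed in order to prove the theorem.

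## 4. Conclusions

The lattice point theorem of [7] and the vertex theorem of [8] both follow from two properties of standard imsets: they are closed under erasing a variable, and their top component is 0 or 1. The induction uses nothing else about graphs beyond the trivial one-variable case. Characteristic imsets remain useful for integer programming and for the study of facets, but neither theorem requires them.
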